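# Sizes of condensed representations: counting queries, and data cubes with small error

Claude

*Autonomous unpublished manuscript*

## Abstract

A condensed representation of a relation is useful only if it is small. We ask how small it can be for a given error, and in particular how much error has to be tolerated before the data cube shrinks by an exponential factor.

A counting query asks for the average of a $[0,1]$-valued function over the tuples of a relation, so a finite class of such queries is a matrix. We show that for every such class and every $\varepsilon$, the worst-case number of bits in the best $\varepsilon$-adequate representation is determined, up to a polylogarithmic factor, by the singular values of this matrix under the worst scaling of its rows and columns.

For classes formed attribute by attribute, and for errors $c^n$ with $c$ small enough, it suffices to scale a single attribute. This gives exact exponents. The cube of $n$ binary attributes can be stored with error $c^n$ in $(2-\Omega(1))^n$ bits if and only if $c>12^{-1/4}$. For the frequencies of attribute sets the critical value is $1/2$. In both cases we determine the exponent for all $c\le 0.689$. For larger $c<1$ we have only bounds; they show that the $\varepsilon^{-2}$ space of random sampling can always be beaten by an exponential factor.

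## Introduction

A summary that replaces a large relation trades space for accuracy. Mannila and Toivonen (1996) formalized this by calling a representation *$\varepsilon$-adequate* for a class of queries if every query in the class can be answered from it with error at most $\varepsilon$. Their examples were frequent sets, samples, and the data cube (Gray *et al.* 1996). They suggested that the cube could be made smaller by accepting some error.

Several constructions are known. One can keep only the frequent cells (Beyer & Ramakrishnan 1999), take a random sample of about $\varepsilon^{-2}$ tuples, or choose a sample of low discrepancy (Matoušek, Nikolov, & Talwar 2020). For the frequencies of subsets of $n$ attributes, random sampling is optimal at moderate errors, such as small errors above $n^{-1/2}$ (Liberty *et al.* 2016; Chierichetti *et al.* 2026). A cube, however, has exponentially many cells, and most of them have exponentially small frequencies. The range where approximate and exact storage compete is $\varepsilon=c^n$.

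In this paper we ask how much space such an error saves when any representation is allowed. We count bits in the worst case over all relations, and we do not consider running time.

We first answer the question, up to a polylogarithmic factor, for an arbitrary class of counting queries. The answer is a maximum over weightings of the queries and the tuples. For the cube this is an optimization problem with exponentially many variables. We show that for small errors it reduces to a problem on one attribute, which we solve. For example, let the attributes be binary and let $n/4\le k\le n/2$. Then, up to factors polynomial in $n$,

$$\binom nk \text{ bits are necessary and sufficient for error } \Bigl(3^k\binom nk\Bigr)^{-1/2}.$$

Finally, we consider larger errors, where we do not obtain the exact exponent. We show that the reduction to one attribute fails there in general, and we give upper and lower bounds. We also show that tightness of our lower bound would settle a problem in communication complexity that is, to our knowledge, open.

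## Counting queries and weightings

In this section we define the size of a representation and the quantity that governs it. Logarithms are to base 2, and $H$ denotes entropy.

Let $T$ be a finite set of possible tuples. We identify a relation, in which tuples may be repeated, with its empirical distribution $r$ on $T$. A *counting query* is a function $f:T\to[0,1]$, and its value is $r(f)=\sum_t r_tf(t)$. A finite class $\mathcal Q$ of such queries is described by the matrix $A$ with entries $A_{ft}=f(t)$.

For $0<\varepsilon\le1$, let $B(A,\varepsilon)$ be the least $B$ such that every relation can be encoded in $B$ bits, from which a fixed evaluation function recovers every $r(f)$ within $\varepsilon$. The distributions served by one code form a closed set, and rational distributions are dense. Hence such a representation serves all distributions on $T$.

**Example 1** Suppose each of $n$ attributes has $q$ values. A cell of the data cube either fixes the value of an attribute or leaves it free. Let $A_q$ be the $q\times q$ identity matrix with an additional row of ones. The frequencies of the cells form the class with matrix $A_q^{\otimes n}$, the $n$th Kronecker power.

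The conjunctive queries on binary attributes ask for the fraction of tuples that have a 1 throughout a set $X$. Their matrix is $A_\wedge^{\otimes n}$, where

$$A_\wedge=\begin{pmatrix}1&1\\1&0\end{pmatrix}.$$

If a tuple is described by its set $Y$ of zeros, the entry for $(X,Y)$ is 1 exactly when $X\cap Y=\emptyset$. Disjunctive queries need the same number of bits, by complementation. □

A *weighting* of $A$ is a matrix $M=\mathrm{diag}(u)\,A\,\mathrm{diag}(v)$, where $u$ and $v$ are nonnegative vectors of Euclidean length 1. We write $s_1\ge s_2\ge\cdots$ for its singular values and $\|M\|_p=(\sum_l s_l^p)^{1/p}$. Note that $\|M\|_2\le1$. The *effective dimension* of $A$ is

$$d(A,\varepsilon)=\max_M\sum_l\min\{1,\ s_l^2/\varepsilon^2\},$$

where $M$ ranges over the weightings. Clearly

$$d(A,\varepsilon)\le d(A,\varepsilon/c)\le c^2d(A,\varepsilon)\qquad(c\ge1).\tag{1}$$

We also put $F_p(A)=\max_M\|M\|_p^p$. Comparing the sums term by term gives

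$$d(A,\varepsilon)\le F_p(A)\,\varepsilon^{-p}\qquad(0<p\le2).\tag{2}$$

**Example 2** If the queries ask for the frequencies of single tuples, $A$ is an identity matrix and the singular values are the products $u_tv_t$. Thus $F_1(A)=1$ and $d(A,\varepsilon)\le1/\varepsilon$. If $|T|\ge 1/\varepsilon$, uniform weights on $\lfloor1/\varepsilon\rfloor$ tuples give $d(A,\varepsilon)\ge\lfloor1/\varepsilon\rfloor$. This is also the largest possible number of $\varepsilon$-frequent tuples. □

## Size of a representation

In this section we show that the effective dimension determines the size for every class of counting queries.

Alon, Lee, and Shraibman (2014) studied the covering number behind $B(A,\varepsilon)$ and bounded it by the VC-dimension and by a factorization norm. Such bounds can be a power of $1/\varepsilon$ apart, which in our range is an exponential factor. Discrepancy gives space lower bounds for range counting (Wei & Yi 2012). Closest in spirit to the next theorem are the spectral characterizations of the error of differentially private algorithms (Nikolov, Talwar, & Zhang 2013; Nikolov 2015).

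**Theorem 3** There is an absolute constant $C$ such that for every finite class of counting queries and every $0<\varepsilon\le 1$,

$$\frac{d(A,\varepsilon)}{128}-2\ \le\ B(A,\varepsilon)\ \le\ C\,(1+d(A,\varepsilon))\,L^3,$$

where $L=\log(2|\mathcal Q||T|/\varepsilon)$.

The upper bound uses a known method of variance reduction; see Krieg (2019). We include its short proof. Norms and distances in the lemma are those of $L_2(r)$.

**Lemma 4** Let $k,\ell\ge1$, and let $E$ be a space of functions of dimension at most $k$. There is a random functional $\Lambda f=\sum_{j=1}^m w_jf(t_j)$, with real weights and $m=(2\ell+1)k$, such that for all $f$

$$\mathbb E\,(\Lambda f-r(f))^2\le\frac{2\,\mathrm{dist}(f,E)^2+2^{-\ell}\|f\|^2}{k}.$$

*Proof.* If $E=\{0\}$, use the mean of a random sample. Otherwise let $\phi_1,\dots,\phi_{k'}$ be an orthonormal basis of $E$, let $\Pi$ be the projection on $E$, and put $\kappa=\frac1{k'}\sum_i\phi_i^2$. Draw $2k$ tuples independently from the distribution $\kappa r$, and set

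$$Sf=\frac1{2k}\sum_{j}\frac{f(t_j)}{\kappa(t_j)}\sum_i\phi_i(t_j)\,\phi_i .$$

Each of the $2k$ summands has mean $\Pi f$ and mean squared norm at most $k'\|f\|^2$. Hence $\mathbb E\|Sf-\Pi f\|^2\le\|f\|^2/2$.

Using independent copies $S_i$, define $g_0=0$ and $g_{i+1}=g_i+S_i(f-g_i)$. Write $D=\mathrm{dist}(f,E)$ and $e_i=\mathbb E\|g_i-\Pi f\|^2$. Since $g_i\in E$, we have $e_{i+1}\le(D^2+e_i)/2$. Thus

$$\mathbb E\|f-g_\ell\|^2=D^2+e_\ell\le2D^2+2^{-\ell}\|f\|^2.$$

Let $\Lambda f$ be $r(g_\ell)$ plus the mean of $f-g_\ell$ over $k$ further tuples drawn from $r$. This has the stated error. Once the draws are fixed, it is linear in the values of $f$ at the drawn tuples. □

*Proof of Theorem 3, upper bound.* Put $\eta=\varepsilon/8$ and $k=\lfloor d(A,\eta)\rfloor+1$. By (1), $k\le64d(A,\varepsilon)+1$.

Fix $r$ and a distribution $P$ on the queries, and consider the weighting with $u=\sqrt P$ and $v=\sqrt r$. Fewer than $k$ of its singular values are at least $\eta$, and the squares of the others sum to at most $k\eta^2$. The leading right singular vectors, divided by $\sqrt r$ on the support of $r$, therefore span a space $E$ of dimension at most $k$ with

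$$\mathbb E_{f\sim P}\,\mathrm{dist}(f,E)^2\le k\eta^2.$$

Apply Lemma 4 with $\ell=\lceil2\log(1/\eta)\rceil$. Some outcome $\Lambda$, using $m=O(kL)$ tuples, has mean squared error at most $3\eta^2$ under $P$. So its error exceeds $\varepsilon/2=4\eta$ with $P$-probability at most $3/16$. Divide $[0,1]$ into $\lceil1/\varepsilon\rceil$ equal intervals, and round each $\Lambda f$ to the nearest endpoint, upwards in case of ties. The rounded answer is within $\varepsilon$ of $r(f)$ with $P$-probability at least $3/4$.

Next we count the rounded answer vectors that can arise, over all $r$ and $P$. For fixed tuples $t_1,\dots,t_m$, such a vector is determined by the truth values of $h=|\mathcal Q|\lceil1/\varepsilon\rceil$ linear inequalities in $w\in\mathbb R^m$. These have at most $\sum_{i\le m}\binom hi\le(h+1)^m$ patterns. All the vectors thus belong to a fixed family $\mathcal H$ with $\log|\mathcal H|=O(kL^2)$.

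We finish by taking a majority, as in the compression schemes of Moran and Yehudayoff (2016). Fix $r$. By the minimax theorem, some distribution on $\mathcal H$ answers each query within $\varepsilon$ with probability at least $3/4$. By Hoeffding's inequality and a union bound, there is a list of $O(L)$ members of $\mathcal H$ in which each query is so answered by a strict majority. We store this list and answer by the median. This takes $O(kL^3)$ bits. □

*Proof of Theorem 3, lower bound.* We select nearly orthogonal columns, in the manner of Bourgain and Tzafriri (1987), and then compare volumes. We may assume that $d=d(A,\varepsilon)\ge256$. Let the weights $u,v$ attain $d$.

Let $a_t$ be column $t$ of $\mathrm{diag}(u)A/\varepsilon$, and let $G=\sum_tv_t^2a_ta_t^{\mathsf T}$. Let $S$ be obtained from $G$ by replacing each eigenvalue $x$ by $\max\{1,x\}^{-1/2}$, and put $b_t=Sa_t$. Then $S$ is a contraction, and $SGS=\sum_tv_t^2b_tb_t^{\mathsf T}$ has trace $d$ and eigenvalues at most 1. Keep only the tuples with $\|b_t\|^2\ge d/2$. Their part $G'$ of the last sum has trace at least $d/2$.

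Draw $m=\lfloor d/64\rfloor$ of these tuples independently, with probabilities proportional to $v_t^2\|b_t\|^2$. Let $\Gamma$ be the Gram matrix of the vectors $b_{t_j}/\|b_{t_j}\|$. An off-diagonal entry has mean square

$$\mathrm{tr}(G'^2)/(\mathrm{tr}\,G')^2\le2/d.$$

Hence for some outcome $\|\Gamma-I\|_2^2\le m/32$, and at least $m/2$ eigenvalues of $\Gamma$ are at least $1/2$. As $\|b_{t_j}\|^2/m\ge32$, the matrix with columns $b_{t_j}/\sqrt m$ has at least $m/2$ singular values that are at least 4. Since $S$ is a contraction, so does the matrix $M'$ with columns $a_{t_j}/\sqrt m$.

There is thus a space of dimension $k\ge m/2-1$ of vectors $z$ with $\sum_j z_j=0$ and $\|M'z\|\ge4\|z\|$. Given such a $z$ with $\|z\|\le1$, place mass $z_j/\sqrt m$ on $t_j$. The resulting signed measure has total mass 0 and absolute mass at most 1, so it equals $(r-r')/2$ for two distributions. Therefore

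$$M'z=\mathrm{diag}(u)\,A\,(r-r')/(2\varepsilon).$$

The codes of $r$ and $r'$ determine this vector within Euclidean distance 1. Hence $4^B$ balls of radius 1 cover a $k$-dimensional ball of radius 4. It follows that $B\ge k\ge d/128-2$. □

## Approximate data cubes

We now apply the previous section to classes $A^{\otimes n}$, where $A$ is a fixed matrix with entries in $[0,1]$ and largest entry 1. The quantity of interest is

$$\beta_A(\alpha)=\lim_{n\to\infty}\frac1n\log\bigl(1+B(A^{\otimes n},2^{-\alpha n})\bigr).$$

For the matrices of Example 1 we write $\beta_q$ and $\beta_\wedge$.

Given a weighting $M\neq0$ and $p>0$, define a distribution on the nonzero singular values by $\pi_l=s_l^p/\|M\|_p^p$, and let $\alpha(M,p)=\sum_l\pi_l\log(1/s_l)$. Then

$$H(\pi)=p\,\alpha(M,p)+\log\|M\|_p^p.\tag{3}$$

**Proposition 5** The limit $\beta=\beta_A$ exists for all $\alpha\ge0$. It is continuous, nondecreasing and concave, and $0\le\beta(\alpha)\le2\alpha$. For every nonzero weighting $M$ of $A^{\otimes m}$,

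$$\beta\bigl(\alpha(M,p)/m\bigr)\ge H(\pi)/m.\tag{4}$$

In particular,

$$\log F_p(A^{\otimes m})\le m\,\sup_\alpha\,(\beta(\alpha)-p\alpha).\tag{5}$$

*Proof.* Since $d\ge1$ here, Theorem 3 lets us replace $1+B$ by $d$. A Kronecker product of weightings is a weighting, and $\min\{1,xy\}\ge\min\{1,x\}\min\{1,y\}$. Thus

$$d(A^{\otimes(n+n')},\varepsilon\varepsilon')\ge d(A^{\otimes n},\varepsilon)\,d(A^{\otimes n'},\varepsilon').$$

This gives the limit, by Fekete's lemma, and midpoint concavity. The other properties of $\beta$ follow from (1) and $d(A^{\otimes n},1)=1$.

For (4), choose nonnegative integers $n_l=n\pi_l+O(1)$ with sum $n$. The matrix $M^{\otimes n}$ has the singular value $\prod_l s_l^{n_l}$ at least $2^{nH(\pi)-o(n)}$ times, and this value is within a constant factor of $2^{-n\alpha(M,p)}$. Finally, (3) and (4) give (5). □

A matching upper bound requires that weightings which correlate the attributes do no better than products. For $p=1$ this is known: $F_1$ is the factorization norm $\gamma_2$, which is multiplicative (Lee, Shraibman, & Špalek 2008). Matoušek, Nikolov, and Talwar (2020) used this to find the discrepancy of subcubes, and their result gives $\beta_2(\alpha)\le\alpha+\log(2/\sqrt3)$. That is one tangent of the curve $\beta_2$. To get the tangents of smaller slope we use a factorization with three factors.

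**Lemma 6** Let $0<p\le1$. Let $M=U\Sigma V^{\mathsf T}$ be the reduced singular value decomposition of a weighting of $A$ with positive $u$ and $v$. Suppose that for all $f$ and $t$

$$\sum_l\pi_lU_{fl}^2\le\theta u_f^2,\qquad\sum_l\pi_lV_{tl}^2\le\theta v_t^2.\tag{6}$$

Then $F_p(A^{\otimes n})\le(\theta\|M\|_p)^{pn}$ for all $n$. If $\theta=1$, then $\beta_A(\alpha(M,p))=H(\pi)$.

*Proof.* Put $g=\|M\|_p^p$, and write $A=RDS$ with

$$R=\mathrm{diag}(u)^{-1}U\Sigma^{p/2},\qquad D=\Sigma^{1-p},\qquad S=\Sigma^{p/2}V^{\mathsf T}\mathrm{diag}(v)^{-1}.$$

By (6), the rows of $R$ and the columns of $S$ have squared length at most $\theta g$. With $\rho=p/(1-p)$, read as $\infty$ for $p=1$, we have $\|D\|_\rho=g^{1/p-1}$.

Hölder's inequality for singular values holds for all positive exponents (Horn 1950). As $1/p=1/2+1/\rho+1/2$, it gives, for any unit vectors $u'$ and $v'$,

$$\|\mathrm{diag}(u')A^{\otimes n}\mathrm{diag}(v')\|_p\le\|\mathrm{diag}(u')R^{\otimes n}\|_2\,\|D^{\otimes n}\|_\rho\,\|S^{\otimes n}\mathrm{diag}(v')\|_2\le\theta^ng^{n/p}.$$

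If $\theta=1$, then (2) gives $\beta_A(\alpha)\le p\alpha+\log g$ for all $\alpha$. By (3) and (4), equality holds at $\alpha(M,p)$. □

**Theorem 7** For $0<p\le1$ we have $F_p(A^{\otimes n})=F_p(A)^n$. If the weighting $M_1$ attains $F_1(A)$, then for all $\alpha\ge\alpha(M_1,1)$

$$\beta_A(\alpha)=\inf_{0<p\le1}\bigl(p\alpha+\log F_p(A)\bigr).$$

*Proof.* For $\eta>0$, maximize

$$\ln\|M\|_p+\eta\sum_f\ln u_f+\eta\sum_t\ln v_t$$

over positive unit vectors. The expression tends to $-\infty$ at the boundary, so the maximum is attained. For positive weights the rank of $M$ is constant, so $\ln\|M\|_p$ is smooth. Its derivative with respect to $\ln u_f$ is $\sum_l\pi_lU_{fl}^2$. The Lagrange condition is therefore

$$\sum_l\pi_lU_{fl}^2+\eta=\mu u_f^2.$$

Summing over $f$ shows that $\mu=1+O(\eta)$. The same holds for $v$, so (6) is satisfied with $\theta=1+O(\eta)$. Letting $\eta\to0$ in Lemma 6 gives $F_p(A^{\otimes n})\le F_p(A)^n$. Product weightings give the opposite inequality.

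By (2) and (5) we now have

$$\sup_\alpha\,(\beta_A(\alpha)-p\alpha)=\log F_p(A)\qquad(0<p\le1).$$

For $p=1$ the supremum is attained at $\alpha(M_1,1)$, by (4). So at every $\alpha\ge\alpha(M_1,1)$ the concave function $\beta_A$ has a supporting line with slope in $[0,1]$. If the slope is positive, the infimum in the theorem is attained at that slope and equals $\beta_A(\alpha)$. If the slope is zero, then $\beta_A(\alpha)=\sup\beta_A\ge\log F_p(A)$ for all $p\in(0,1]$, and we let $p\to0$. □

For the data cube the best weighting can be written down, and the size is determined within polynomial factors.

**Theorem 8** Fix $q\ge2$. Let $k$ be an integer with $\frac{q-1}{2q}n\le k\le\frac{q-1}qn$, and put

$$N=\binom nk(q-1)^k,\qquad\varepsilon=\bigl(N(q+1)^k\bigr)^{-1/2}.$$

Then the smallest $\varepsilon$-adequate representation of the data cube has $\Omega(N/n)$ and $O(n^4N)$ bits. Correspondingly, for $\frac{q-1}{2q}\le\lambda\le\frac{q-1}q$ the curve $\beta_q$ passes through the point $(\alpha,\beta)$ with

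$$\beta=H(\lambda)+\lambda\log(q-1),\qquad\alpha=\tfrac12\bigl(\beta+\lambda\log(q+1)\bigr).$$

*Proof.* Let $w=\lambda/(1-q^{-2})$. Take $v$ uniform. Give squared weight $1-w$ to the row of ones and $w/q$ to each other row. Then $M^{\mathsf T}M=wq^{-2}I+(1-w)vv^{\mathsf T}$, so

$$s_1^2=1-\lambda,\qquad s_2^2=\cdots=s_q^2=\frac{\lambda}{q^2-1}.$$

Assume first that $\lambda<1-1/q$, and put $x=\lambda/((q-1)(1-\lambda))$. The range of $\lambda$ gives $1/(q+1)\le x<1$. Since $s_2^2/s_1^2=x/(q+1)$, there is a $p\in(0,1]$ with $(s_2/s_1)^p=x$. For this $p$ we have $\pi_1=1-\lambda$ and $\pi_l=\lambda/(q-1)$ for $l>1$. Thus $H(\pi)=\beta$ and $\alpha(M,p)=\alpha$.

We check (6) with $\theta=1$. In $M$ the row of ones becomes $\sqrt{1-w}\,v^{\mathsf T}$, and $v$ is the first right singular vector. For this row the left side of (6) is thus $\pi_1(1-w)/s_1^2=1-w$, as required. The left sides sum to 1 over the rows, and also over the columns. By symmetry they have the required values for the other rows and for all columns. Lemma 6 gives $\beta_q(\alpha)=\beta$, and the endpoint follows by continuity.

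Now take $\lambda=k/n$. The matrix $M^{\otimes n}$ has the singular value $s=2^{-\alpha n}$ at least $N$ times. From $N\le2^{\beta n}\le(n+1)N$ we get $s^2\le\varepsilon^2\le(n+1)s^2$. Together with (2), (3) and Lemma 6, this gives

$$\frac N{n+1}\le d(A_q^{\otimes n},\varepsilon)\le2^{\beta n}\le(n+1)N.$$

For $\lambda=1-1/q$ the middle inequality holds because the rank is $q^n$. Theorem 3 completes the proof. □

**Theorem 9** For $2-\sqrt3\le x\le(3-\sqrt5)/2$, define $\lambda$ by

$$\frac\lambda{1-\lambda}=\frac{x^2(2-x)}{1-2x}.$$

Then

$$\beta_\wedge(\alpha)=H(\lambda)\quad\text{at}\quad\alpha=\log\frac{1-x+x^2}{1-x}+\lambda\log\frac1x.$$

These points cover the interval from $\alpha_0=0.5364\ldots$ to $1$.

*Proof.* For $0<x<1$ put $w=x/(1-x+x^2)$ and $u=v=(\sqrt{1-w},\sqrt w)$. The weighting $M$ is symmetric, with trace $1-w$ and determinant $-w(1-w)$. Its eigenvalues are $s_1$ and $-xs_1$, where $s_1=(1-x)/(1-x+x^2)$.

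Since $M_{22}=0$, we have $U_{21}^2=x/(1+x)$ and $U_{22}^2=1/(1+x)$. For $\pi=(1-\lambda,\lambda)$, condition (6) with $\theta=1$ therefore amounts to

$$\frac{(1-\lambda)x+\lambda}{1+x}=w.$$

The solution is the stated $\lambda$. On the stated range, apart from its right endpoint, $x\le\lambda/(1-\lambda)<1$. Hence $\lambda/(1-\lambda)=x^p$ for some $p\in(0,1]$, and Lemma 6 applies. At the right endpoint $\lambda=1/2$ and $\alpha=1$, and we use continuity. □

**Corollary 10** We have $\beta_q(\alpha)<\log q$ if and only if

$$\alpha<\tfrac12\log q+\tfrac{q-1}{2q}\log(q+1).$$

For $q=2$ the right side is $\frac14\log12$. Likewise, $\beta_\wedge(\alpha)<1$ if and only if $\alpha<1$. Moreover,

$$\beta_2(\alpha)=\alpha+\log(2/\sqrt3)\qquad\text{for }\alpha_0\le\alpha\le1-\tfrac14\log3.$$

Thus both $\beta_2$ and $\beta_\wedge$ are determined for all $\alpha\ge\alpha_0$.

*Proof.* The first two claims follow from Theorems 8 and 9, monotonicity, and the fact that $d$ is at most the rank.

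For the last claim, the case $\lambda=1/4$ of Theorem 8 has $p=1$. So the stated line is an upper bound for $\beta_2$ and touches it at $1-\frac14\log3$. The case $x=2-\sqrt3$ of Theorem 9 puts $\beta_\wedge(\alpha_0)$ on the same line. Now use $\beta_2\ge\beta_\wedge$ and concavity. □

**Example 11** Table 1 compares the optimal exponents with those of the two sampling methods. For the binary cube, a sample of low discrepancy is optimal on the linear piece of the curve. At smaller errors its bound is no longer tight.

| Representation | $\beta=0.8$ | $\beta=0.9$ | $\beta\to1$ |
|---|---|---|---|
| Random sample | 0.400 | 0.450 | 0.500 |
| Sample of low discrepancy | 0.592 | 0.692 | 0.792 |
| Optimal, binary cube | 0.592 | 0.700 | 0.896 |
| Optimal, conjunctions | 0.595 | 0.722 | 1.000 |

Table 1: Error exponent $\alpha$ reached with $2^{\beta n+o(n)}$ bits

For general $q$, the case $p=1$ in the proof of Theorem 8 gives $F_1(A_q)=\sqrt{2q/(q+1)}$. So $2^{n/2}/\varepsilon$ bits always suffice, up to the logarithmic factor of Theorem 3. The corresponding bound on the number of $\varepsilon$-frequent cells is $2^n/\varepsilon$. □

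## Large errors

In this section we consider small $\alpha$, where the slope of $\beta$ lies between 1 and 2. One might expect Theorem 7 to hold for all $\alpha$ if $p$ is allowed to range up to 2. By (5), the next result shows that this is false already for conjunctions.

**Proposition 12** For all $p<2$ sufficiently close to 2, we have $F_p(A_\wedge^{\otimes2})>F_p(A_\wedge)^2$.

*Proof.* Put $\delta=2-p$ and $\tau=2^{-1/\delta}$. A weighting of $A_\wedge$ differs from $uv^{\mathsf T}$ in one entry. If the square of that entry of $uv^{\mathsf T}$ is $y$, then $s_2^2\le y$ and $s_1^2=1-y-s_2^2\le1-2s_2^2$. Hence

$$F_p(A_\wedge)\le1+\max_{s\ge0}\,(s^p-ps^2)=1+\delta\tau^2.$$

For two attributes take $u=v$, with squared weights $1-77h$, $36h$, $36h$, $5h$ on the sets $\emptyset$, $\{1\}$, $\{2\}$, $\{1,2\}$. Then $M=uu^{\mathsf T}-Z$, where $Z$ is supported on the intersecting pairs and has nonzero eigenvalues $45h$, $36h$ and $-4h$. Choose $h$ so that

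$$z=u^{\mathsf T}Zu=\|Z\|_2^2=3337h^2$$

equals $2\tau^2$.

Let $\omega=(2025,1296,16)/3337$. A calculation gives $\kappa=-\sum_i\omega_i\ln(2\omega_i)>0.002$, and

$$\|Z\|_p^p=2z\sum_i\omega_i(2\omega_i)^{-\delta/2}\ge z(2+\delta\kappa).$$

Let $\Pi=I-uu^{\mathsf T}$. Since $\|Zu\|=O(h^{3/2})$, we have $\|\Pi Z\Pi\|_p^p=\|Z\|_p^p-O(\tau^{5/2})$. Deleting the off-diagonal blocks of a matrix does not increase its $p$-norm for $p\ge1$, so

$$\|M\|_p^p\ge(1-z)^p+\|\Pi Z\Pi\|_p^p\ge1+2(1+\kappa)\delta\tau^2-O(\tau^{5/2}).$$

As $\sqrt\tau=o(\delta)$, this exceeds $(1+\delta\tau^2)^2$ for small $\delta$. □

We can still estimate how much is saved compared with the exponent $2\alpha$ of random sampling.

**Theorem 13** Let $\beta$ be $\beta_\wedge$, or $\beta_q$ for a fixed $q$. There are constants $c,C>0$ such that for all sufficiently small $\alpha>0$

$$c\left(\frac{\alpha}{\log(1/\alpha)}\right)^{3/2}\le2\alpha-\beta(\alpha)\le\frac{C\alpha}{\log(1/\alpha)}.$$

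By concavity, $\beta(\alpha)<2\alpha$ for every $\alpha>0$.

The left inequality uses the elimination of attributes due to Babai, Frankl, and Simon (1986). Bottesch, Gavinsky, and Klauck (2015) combined this idea with quantum search. We use instead the following polynomial (Buhrman *et al.* 1999): for $2^{-s}\le\eta\le1/3$ there is a $\psi$ of degree $O(\sqrt{s\log(1/\eta)})$ with $\psi(0)=1$ and $|\psi(j)|\le\eta$ for $j=1,\dots,s$.

*Proof.* The matrix $A_\wedge$ is a submatrix of $A_q$. Also, $A_q$ is a submatrix of $A_\wedge^{\otimes q}$: describe a condition by the set of values it forbids. Hence $\beta_\wedge(\alpha)\le\beta_q(\alpha)\le q\beta_\wedge(\alpha/q)$, and it suffices to treat $\beta_\wedge$.

For the right inequality, take the weighting in the proof of Theorem 9 with $x\to0$, and apply (3) and (4) with $p=2$. Here $\|M\|_2^2=1-w^2$, with $w\sim x$ and $\pi_2\sim x^2$. Thus $\alpha=\alpha(M,2)=\Theta(x^2\log(1/x))$ takes all small positive values, and

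$$2\alpha-\beta_\wedge(\alpha)\le-\log(1-w^2)=O(x^2).$$

For the left inequality, fix a small $\gamma>0$, and put $\eta=2^{-\gamma n}$ and $s=\lceil\gamma^{1/3}n\rceil$. Take any weighting of $A_\wedge^{\otimes n}$, and let $P$ be the distribution $(u_X^2)$.

We build a tree whose nodes are labelled by attribute sets $W$, with $\emptyset$ at the root. Every $Y$ starts at the root and visits only nodes with $Y\cap W=\emptyset$. Call $X$ *large* at $W$ if $|X\setminus W|>s$. The set $Y$ stops at $W$ if

$$P(X\text{ is large and }X\cap Y=\emptyset)\le\eta.$$

Since $2^n(1-\eta)^{n/\eta}<1$, some list of $\lceil n/\eta\rceil$ sets contains, for every $Y$ that does not stop, a large $X$ disjoint from $Y$. Such a $Y$ moves to the child labelled $W\cup X$. The depth is at most $n/s\le\gamma^{-1/3}$, so the tree has at most $2^{\gamma^{2/3}n+o(n)}$ nodes.

If $Y$ stops at $W$, set $A'_{XY}=0$ for large $X$, and $A'_{XY}=\psi(|X\cap Y|)$ otherwise. In the second case $|X\cap Y|\le s$. Hence for every $Y$, the mean squared difference between $A'$ and $A_\wedge^{\otimes n}$ under $P$ is at most $\eta+\eta^2$.

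The degree of $\psi$ is $D=O(\gamma^{2/3}n)$. Expanding $\psi(|X\cap Y|)$ in the indicator variables of $X$ shows that the columns belonging to one node have rank at most $\sum_{j\le D}\binom nj$. So $A'$ has rank at most

$$K=2^{O(\gamma^{2/3}\log(1/\gamma))\,n}.$$

By the Eckart–Young theorem, the squares of the singular values of the weighting beyond the $K$th sum to at most $2\eta$. Therefore $d(A_\wedge^{\otimes n},\varepsilon)\le K+2\eta/\varepsilon^2$, and

$$\beta_\wedge(\alpha)\le\max\{O(\gamma^{2/3}\log(1/\gamma)),\ 2\alpha-\gamma\}.$$

Take $\gamma=c(\alpha/\log(1/\alpha))^{3/2}$, with $c$ so small that the first term is at most $\alpha$. □

Closing the gap in Theorem 13 may be hard. A *rectangle* is a set of the form $I\times J$. Babai, Frankl, and Simon (1986) defined a polynomial hierarchy for communication. Its second level contains the unions of $m$ sets, each the complement of a union of $m$ rectangles, where $m$ is quasi-polynomial in the input length. To our knowledge it is open whether the inner product modulo 2 lies outside this level.

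**Proposition 14** Suppose that $2\alpha-\beta_\wedge(\alpha)\ge c\alpha/\log(1/\alpha)$ for some $c>0$ and all small $\alpha$. Then every expression of the above form for the set of pairs $x,y\in\{0,1\}^b$ with $x\cdot y$ odd has $m=2^{\Omega(\sqrt b)}$.

*Proof.* We may assume that $m$ exceeds a large constant. Put $\delta=c/\log m$ and $p=2-\delta$. By concavity, $\beta_\wedge(\alpha)\le p\alpha$ for $\alpha\ge1/m$. For smaller $\alpha$ we have $\beta_\wedge(\alpha)-p\alpha\le1/m$. So (5) gives $F_p(A_\wedge^{\otimes m})\le2$.

One of the $m$ sets in the union has density at least $1/(4m)$. Let $M$ be $2^{-b}$ times its indicator matrix. A pair $(x,y)$ belongs to this set exactly when the rectangles with $x\in I$ and those with $y\in J$ form disjoint collections. Merging rows and columns that give the same collection, we see that $M$ has the nonzero singular values of a weighting of $A_\wedge^{\otimes m}$. Thus $\|M\|_p\le2$.

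The matrix with entries $2^{-b}(-1)^{x\cdot y}$ has $2^b$ singular values, all equal to $2^{-b/2}$. Its inner product with $M$ has absolute value at least $1/(4m)$. By Hölder's inequality,

$$\frac1{4m}\le2\cdot2^{-b(1/p-1/2)}\le2\cdot2^{-b\delta/4}.$$

Hence $\log(8m)\log m\ge cb/4$. □

## Conclusions

The size of the best condensed representation for a class of counting queries is its effective dimension, up to a polylogarithmic factor. For product classes and small errors, the exponent of this dimension can be computed from one attribute. This gives the error at which the data cube first becomes exponentially compressible. It also gives the whole trade-off for binary cubes and for conjunctions at errors $c^n$ with $c\le0.689$.

Two questions remain. Theorem 7 and Proposition 12 show that correlated weightings of conjunctions first become better than products at some $p\in[1,2)$; we do not know where, nor the exact exponent for $\alpha<\alpha_0$. On the practical side, our representations are medians of weighted samples obtained by an existence argument, and it would be useful to know how fast they can be built and queried.
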